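# A short proof of the zero-solution threshold for nonnegative $l_1$ matrix/tensor decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu, Caccetta and Zhou showed that all optimal factors of the nonnegative $l_1$ matrix/tensor decomposition vanish once the regularization parameters pass a threshold. We prove this by one application of the arithmetic–geometric mean inequality, without norm balancing or a uniqueness assumption. The equality case then gives the exact threshold for every data tensor.

*Keywords:* Sparse decomposition; Regularization parameter; Zero solution; Arithmetic–geometric mean inequality

## 1. Introduction

A matrix or tensor of data is often summarized by a few nonnegative rank-one terms. In applications such as co-clustering, each term should involve only a small part of the data, and this is encouraged by an $l_1$ penalty on every factor [6]. Penalties that are too heavy remove all the terms, so one needs to know where the useful range of parameters ends.

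For the Lasso, the answer is classical and follows from convex optimality conditions, see, e.g., [4]. For the nonconvex decomposition problem, a threshold bound was obtained by Wang, Liu, Caccetta and Zhou [7]. Their analysis starts from the norm-balancing lemma of Papalexakis, Sidiropoulos and Bro [6] and assumes that optimal solutions are unique. It compares parameter vectors with equal products in the one-term problem, and then passes to several terms.

Several other works are close to ours. The fact that the parameters act through their product is due to [6] for matrices and is developed for general scale-invariant models by Cohen and Leplat [2]. Zero-solution bounds for $l_q$ penalized least squares are given in [1]. Kamber and Parhi [3] find the threshold for deep matrix factorization with squared Frobenius penalties, by balancing the factors and analyzing a scalar $l_q$ problem through its derivatives. The constant $c_m$ below is the known scalar $l_q$ thresholding constant [3,5], rewritten for $q=1/m$.

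Replacing a sum of penalties by their geometric mean is the idea behind norm balancing [2,6]. Our simplification is to put the quadratic part of the loss into the same mean. The resulting inequality holds at every feasible point, so no property of optimal solutions has to be established first. The whole proof (Theorem 2.1) takes a few lines, uses no lemma and no differentiation, and covers any number of terms at once.

The text of [7] available to us ends in the proof of its Lemma 2.2. It describes the main theorem in words but does not contain the formula for the bound, so we cannot compare formulas directly. To make sure that no strength is lost, we also determine the exact threshold (Theorem 2.2), which no valid bound can improve.

We close this section with the notation. For a vector, matrix or tensor, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and the maximum of the absolute values of the entries. The entrywise inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_{\mathrm F}$ is its norm. The outer product is written $\circ_{i=1}^m\mathbf x^{(i)}$ and satisfies $\|\circ_{i=1}^m\mathbf x^{(i)}\|_1=\prod_{i=1}^m\|\mathbf x^{(i)}\|_1$. We write $a_+=\max\{a,0\}$, and AM–GM stands for the arithmetic–geometric mean inequality.

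## 2. Threshold analysis of the regularization parameters

Let $m\ge2$ and $K\ge1$, and let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_m}$ be arbitrary. The unknown $\mathbf X=(\mathbf X^{(1)},\dots,\mathbf X^{(m)})$ consists of the factors $\mathbf X^{(i)}=(\mathbf x^{(i,1)},\dots,\mathbf x^{(i,K)})\in\mathbb R^{n_i\times K}$. For positive parameters $\lambda^{(1)},\dots,\lambda^{(m)}$, the problem of [7] is

$$
\min_{\mathbf X\ge\mathbf 0}\ F(\mathbf X)=\|\mathcal A-\mathcal T\|_{\mathrm F}^2+\sum_{i=1}^m\lambda^{(i)}\|\mathbf X^{(i)}\|_1,
\qquad \mathcal T=\sum_{j=1}^K\circ_{i=1}^m\mathbf x^{(i,j)}. \tag{2.1}
$$

For $m=2$, it is the matrix problem

$$
\min_{\mathbf X,\mathbf Y\ge\mathbf 0}\ \|\mathbf A-\mathbf X\mathbf Y^\top\|_{\mathrm F}^2+\lambda^x\|\mathbf X\|_1+\lambda^y\|\mathbf Y\|_1. \tag{2.2}
$$

For which parameters is zero a global optimal solution? To state the answer, put

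$$
\Lambda=\prod_{i=1}^m\lambda^{(i)},\qquad c_m=(m-1)^{m-1}\Big(\frac{2}{2m-1}\Big)^{2m-1}.
$$

**Theorem 2.1.** *If*

$$
\Lambda\ \ge\ c_m\|\mathcal A\|_\infty\|\mathcal A\|_{\mathrm F}^{2m-2}, \tag{2.3}
$$

*then $\mathbf X=\mathbf 0$ is an optimal solution of problem (2.1). If the inequality is strict, it is the only optimal solution.*

**Proof.** Suppose that $\mathbf X\ne\mathbf 0$ and $F(\mathbf X)\le F(\mathbf 0)$. Write

$$
b=\langle\mathcal A,\mathcal T\rangle,\qquad t=\|\mathcal T\|_{\mathrm F},\qquad p=\prod_{i=1}^m\|\mathbf X^{(i)}\|_1 .
$$

Expanding the square in $F$ gives

$$
2b\ \ge\ t^2+\sum_{i=1}^m\lambda^{(i)}\|\mathbf X^{(i)}\|_1\ >\ 0 .
$$

Hence $\mathcal T\neq0$, and so $t,p>0$. Split $t^2$ into $m-1$ equal parts. AM–GM for these parts and the $m$ penalties yields

$$
\Big(\frac{2b}{2m-1}\Big)^{2m-1}\ge\Big(\frac{t^2}{m-1}\Big)^{m-1}\Lambda p,
\qquad\text{that is,}\qquad
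\Lambda\le c_m\,\frac bp\,\Big(\frac bt\Big)^{2m-2}. \tag{2.4}
$$

Now $b\le\|\mathcal A\|_{\mathrm F}\,t$ by the Cauchy–Schwarz inequality, and

$$
b\le\|\mathcal A\|_\infty\|\mathcal T\|_1\le\|\mathcal A\|_\infty\sum_{j=1}^K\prod_{i=1}^m\|\mathbf x^{(i,j)}\|_1\le\|\mathcal A\|_\infty\,p .
$$

Thus $\Lambda\le c_m\|\mathcal A\|_\infty\|\mathcal A\|_{\mathrm F}^{2m-2}$, which proves the second assertion. If $F(\mathbf X)<F(\mathbf 0)$, then (2.4) is strict and (2.3) fails, which proves the first. $\square$

This completes the proof of the threshold theorem. If the optimal solution is assumed to be unique, as in [7], then it is zero also when equality holds in (2.3). For problem (2.2), the condition reads

$$
\lambda^x\lambda^y\ge\tfrac{8}{27}\,\|\mathbf A\|_\infty\|\mathbf A\|_{\mathrm F}^2 .
$$

**Remark 2.1.** The proof does not use the signs of the factors. It also applies to the loss $\|\mathbf y-\Phi\mathcal T\|_2^2$ for any linear map $\Phi$. One takes $t=\|\Phi\mathcal T\|_2$ and $b=\langle\mathbf y,\Phi\mathcal T\rangle=\langle\Phi^\top\mathbf y,\mathcal T\rangle$, and the bound becomes $c_m\|\Phi^\top\mathbf y\|_\infty\|\mathbf y\|_2^{2m-2}$. For $m=1$, discarding $t^2$ replaces the AM–GM step and gives $c_1=2$. This is exactly the Lasso condition $\lambda\ge2\|\Phi^\top\mathbf y\|_\infty$.

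The rest of this section concerns sharpness and is not needed for Theorem 2.1. Let $S$ be the compact set of tensors $\mathcal U=\circ_{i=1}^m\mathbf u^{(i)}$ with $\mathbf u^{(i)}\ge\mathbf 0$ and $\|\mathbf u^{(i)}\|_1=1$ for all $i$. Define

$$
\Lambda^*(\mathcal A)=c_m\max_{\mathcal U\in S}\frac{\langle\mathcal A,\mathcal U\rangle_+^{2m-1}}{\|\mathcal U\|_{\mathrm F}^{2m-2}}. \tag{2.5}
$$

**Theorem 2.2.** *For every $K\geq 1$, the following hold for problem (2.1).*

(i) *If $\Lambda>\Lambda^*(\mathcal A)$, then zero is the only optimal solution.*

(ii) *If $\Lambda=\Lambda^*(\mathcal A)$, then zero is optimal, and so is some nonzero point.*

(iii) *If $\Lambda<\Lambda^*(\mathcal A)$, then zero is not optimal.*

**Proof.** Write $\Lambda^*=\Lambda^*(\mathcal A)$, and first let $K=1$. If a feasible $\mathbf X\ne\mathbf 0$ satisfies $F(\mathbf X)\le F(\mathbf 0)$, then $\mathcal T=p\,\mathcal U$ with $\mathcal U\in S$, and (2.4) gives

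$$
\Lambda\le c_m\frac{b^{2m-1}}{p\,t^{2m-2}}=c_m\frac{\langle\mathcal A,\mathcal U\rangle^{2m-1}}{\|\mathcal U\|_{\mathrm F}^{2m-2}}\le\Lambda^* .
$$

The first inequality is strict if $F(\mathbf X)<F(\mathbf 0)$. This proves (i) and the first part of (ii).

Next let $0<\Lambda\le\Lambda^*$, and let $\mathcal U=\circ_{i=1}^m\mathbf u^{(i)}$ attain the maximum in (2.5), so that $\langle\mathcal A,\mathcal U\rangle>0$. We make all the terms in AM–GM equal by taking

$$
\mathbf x^{(i,1)}=\frac{s}{\lambda^{(i)}}\,\mathbf u^{(i)},\qquad s=\Big(\frac{(m-1)\Lambda^2}{\|\mathcal U\|_{\mathrm F}^2}\Big)^{1/(2m-1)} .
$$

Indeed, each penalty equals $s$, and we have $\Lambda p=s^m$ and $t^2=(m-1)s$. Consequently,

$$
F(\mathbf X)-F(\mathbf 0)=(2m-1)s-2b,\qquad
\frac{\Lambda^*}{\Lambda}=\frac{c_m\,b^{2m-1}}{\Lambda p\,t^{2m-2}}=\Big(\frac{2b}{(2m-1)s}\Big)^{2m-1}.
$$

So $F(\mathbf X)=F(\mathbf 0)$ if $\Lambda=\Lambda^*$, and $F(\mathbf X)<F(\mathbf 0)$ if $\Lambda<\Lambda^*$. The case $K=1$ follows.

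For general $K$ and feasible $\mathbf X$, let $\mathbf X_j$ be obtained by setting all but the $j$th column of each factor to zero, and let $\mathcal T_j=\circ_{i=1}^m\mathbf x^{(i,j)}\ge0$. Then

$$
F(\mathbf X)-F(\mathbf 0)=\sum_{j=1}^K\big(F(\mathbf X_j)-F(\mathbf 0)\big)+2\sum_{j<k}\langle\mathcal T_j,\mathcal T_k\rangle .
$$

The last sum is nonnegative. By the case $K=1$, each difference $F(\mathbf X_j)-F(\mathbf 0)$ is nonnegative if $\Lambda\ge\Lambda^*$, and it is positive if $\Lambda>\Lambda^*$ and $\mathbf X_j\ne\mathbf 0$. This gives (i) and the first part of (ii). Appending zero columns to the point constructed above gives the remaining assertions. $\square$

Finally, we compare the exact threshold with explicit bounds. Let $\|\mathcal A\|_\sigma$ be the spectral norm, that is, the maximum of $\langle\mathcal A,\mathcal U\rangle$ over rank-one tensors with $\|\mathcal U\|_{\mathrm F}=1$. It satisfies $\|\mathcal A\|_\infty\le\|\mathcal A\|_\sigma\le\|\mathcal A\|_{\mathrm F}$.

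**Corollary 2.1.** *For every $\mathcal A$,*

$$
\Lambda^*(\mathcal A)\le c_m\|\mathcal A\|_\infty\|\mathcal A\|_\sigma^{2m-2}\le c_m\|\mathcal A\|_\infty\|\mathcal A\|_{\mathrm F}^{2m-2}\le c_m\|\mathcal A\|_{\mathrm F}^{2m-1}.
$$

*If $\mathcal A$ equals a constant $a>0$ on a nonempty block $I_1\times\cdots\times I_m$ and vanishes elsewhere, then the first two inequalities are equalities. If the block is a single entry, all three are.*

**Proof.** For $\mathcal U\in S$ we have $\langle\mathcal A,\mathcal U\rangle_+\le\|\mathcal A\|_\infty$ and $\langle\mathcal A,\mathcal U\rangle_+\le\|\mathcal A\|_\sigma\|\mathcal U\|_{\mathrm F}$. This gives the first inequality, and the others follow from the order of the norms. For a block with $N$ entries, take $\mathcal U=\mathcal A/(aN)\in S$. The quotient in (2.5) is then $a^{2m-1}N^{m-1}=\|\mathcal A\|_\infty\|\mathcal A\|_{\mathrm F}^{2m-2}$, which equals $\|\mathcal A\|_{\mathrm F}^{2m-1}$ when $N=1$. $\square$

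**Remark 2.2.** By Theorem 2.2(iii), any condition that guarantees a zero solution, including that of [7], implies $\Lambda\ge\Lambda^*(\mathcal A)$. If the condition involves the data only through their dimensions and $\|\mathcal A\|_{\mathrm F}$, then it is already contained in Theorem 2.1. Indeed, it applies equally to a tensor whose only nonzero entry is $\|\mathcal A\|_{\mathrm F}$. It therefore forces $\Lambda\ge c_m\|\mathcal A\|_{\mathrm F}^{2m-1}$, and hence (2.3).

**Remark 2.3.** If $\mathcal A$ has a positive entry, then $\Lambda^*(\mathcal A)>0$, and Theorem 2.2(ii) gives parameters with at least two optimal solutions. For such data, the uniqueness required in Assumption 2.1 of [7] cannot hold for all positive parameters. The results above show that the threshold theorem does not depend on it.
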